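\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{How Many Ratings Must a Collaborative Filter Read in the Block Constant Model?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of a rating matrix has to be read to recommend one item to one user. We use the block constant model studied by Barman and Dabeer. The $n$ users and the $n$ items each form $r$ unknown clusters of size $k=n^{\beta+o(1)}$, $0<\beta<1$. Each rating is flipped with probability $p\in(0,1/2)$ and is available with probability $q=c/n^\alpha$, $0<\alpha<1/2$. An algorithm knows which ratings are available, reads their values adaptively, and has unlimited computing power. Up to factors $n^{o(1)}$, we show that $\min\{r,\sqrt r/q\}$ reads are necessary and sufficient to beat a random guess. For $\beta\ge\alpha/2$, the range in which the bit error rate (BER) can vanish at all, the corresponding threshold for vanishing BER is $r\max\{1,1/(kq)\}$. For budgets polynomially smaller than $r$, we find the exact limit of the optimal BER at all but finitely many budget exponents. It is a staircase, which drops to $p^m/(p^m+(1-p)^m)$ at $r^{m/(m+1)}/q$ reads.
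\end{abstract}

\section{Introduction}

A recommendation system stores many more ratings than it can inspect for a single request. This is one reason for the use of neighborhood methods \cite{Linden}, which look at a small part of the data. Barman and Dabeer \cite{BD1} analyzed such a method in the model of \cite{ADD}. In that model an $n\times n$ binary matrix is constant on unknown $k\times k$ blocks. It is observed through a binary symmetric channel (BSC) with parameter $p$, and each entry survives erasure with probability $q=c/n^\alpha$. Their local popularity algorithm finds the $k$ users closest to a given user and recommends the item most popular among them. Write
$$\pi_0:=\frac12,\qquad \pi_m:=\frac{p^m}{p^m+(1-p)^m}\quad(m\ge1).$$
For $\alpha<1/2$ they showed that the bit error rate (BER) of this algorithm vanishes if $k\ge n^{\alpha-o(1)}$, and is at least $\pi_{\lfloor1/\gamma\rfloor}-o(1)$ if $k\le n^{\alpha-\gamma}$. Their sequel \cite{BD2} shows that, with the whole matrix at hand and $p>0$, the boundary for vanishing BER is $k^2=n^{\alpha+o(1)}$.

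Low complexity is one of the main arguments in \cite{BD1} for the local algorithm. Still, a direct computation of its similarities reads about $n^2q^2$ ratings, which is more than $n$. In this paper we determine how far this cost can be reduced by \emph{any} algorithm. Let $0<\alpha<1/2$, $0<p<1/2$, $k=n^{\beta+o(1)}$ with $0<\beta<1$, and $r=n/k$. The algorithm is told who rated what, and pays for each value it reads. Ignoring factors $n^{o(1)}$ in the budget, we prove the following.
\begin{itemize}
\item A BER bounded below $1/2$ costs $\min\{r,\sqrt r/q\}$ reads. This can be far less than the $r$ reads needed to meet even one similar user.
\item Below $r$ reads, the optimal BER is a staircase with finitely many steps. It drops to $\pi_m$ at $r^{m/(m+1)}/q$ reads.
\item For $\beta\ge\alpha/2$, vanishing BER costs $r\max\{1,1/(kq)\}$ reads.
\end{itemize}
In the large cluster regime of \cite{BD1}, that is $\beta\ge\alpha$, this gives the limiting optimal BER at all but finitely many budget exponents. The lower bounds also bound the running time of any algorithm that has not preprocessed the rating values.

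To our knowledge, the cost of reading has not been determined for this model before. The converse in \cite{BD2} reveals the clusters and counts the ratings in a block. We borrow this step (Lemma \ref{lem:evidence}), but by itself it takes no account of a budget. Xu et al.\ \cite{Xu} compare the running times and sample sizes of several algorithms that recover all the clusters, and their lower bound concerns the sample size. The number of probes needed to serve a whole population of users is studied in \cite{DKR,APPT}, in models where any entry can be probed.

The closest lower bounds are those of Bresler and Karzand \cite{BK,KB}. They determine, up to logarithmic factors, the regret averaged over users in an online block model without erasures. One of their ideas, which we also use, is that an item with few ratings has an uncertain cluster. Without erasures, about $\log r$ ratings remove this uncertainty. Our main technical step shows that with erasures, and a budget below $r$, the uncertainty lasts for nearly $1/q$ reads of the item, however they are chosen. The exponent $m/(m+1)$ then comes from the birthday problem for multiple collisions \cite{STKT}.

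Section \ref{sec:setup} sets up the model and our algorithm, and Section \ref{sec:main} states the results. Sections \ref{sec:p1} and \ref{sec:p2} prove them, using lemmas whose proofs are collected in Section \ref{sec:lemmas}. Section \ref{sec:con} concludes.

\section{Basic Setup}
\label{sec:setup}

\subsection{The Model}

Rows are users and columns are items. Let $n=rk$ and $[n]=\{1,\dots,n\}$. The \emph{labels} $\sigma,\tau:[n]\to[r]$ are independent, and uniform among the maps that take each value $k$ times. (Since an algorithm can shuffle the indices, this is equivalent to taking the worst case over unknown partitions.) The true matrix is $\mathbf X(i,j)=\xi(\sigma(i),\tau(j))$, where the entries of $\xi$ are i.i.d.\ Bernoulli$(1/2)$. We obtain $\mathbf Y$ by flipping each entry with probability $p$ and then replacing it by $*$ with probability $1-q$, all independently.

An unerased entry is a \emph{rating}. The set $G$ of positions of the ratings is the \emph{pattern}. The rows in $A:=\sigma^{-1}(\sigma(1))$, including row 1, are called \emph{friends}. The column clusters are $B_b:=\tau^{-1}(b)$, and two distinct columns in one cluster are \emph{twins}.

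An \emph{algorithm with budget $Q$} knows the parameters and $G$. It reads at most $Q$ ratings, choosing each from the values seen so far and its own random bits. It then recommends a column $j_0$ to user 1. It errs if $\mathbf X(1,j_0)=0$ or if user 1 has already rated $j_0$. Its BER $P_e$ is the probability of error, and $P_e^*(Q)$ is the least BER with budget $Q$. Clearly $P_e^*$ is nonincreasing in $Q$.

\subsection{A Collision Algorithm}

Let $\ell:=\lceil\log^2n\rceil$, $z:=\lceil2\ell/q^2\rceil$ and $\delta:=(1-2p)^2$. For $\alpha<1/2$ we have $z=o(n)$. Call the first $z$ rows the \emph{panel}. To \emph{compare} two columns, read them in the first $\ell$ panel rows that rated both. Declare them to be in the same cluster if there are fewer than $(1/2-\delta/4)\ell$ disagreements. Rows are compared in the same way, with the first $z$ columns as the panel.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
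\texttt{collision\_algo}$(u,s,g,m)$:
\begin{enumerate}
\item ({\bf Find friends}) Compare row 1 with rows $2,\dots,u$. Let $F$ consist of row 1 and the rows declared to be in its cluster.
\item ({\bf Collect votes}) The \emph{candidates} are the first $s$ columns rated by some member of $F$. The \emph{vote} of a candidate is its first rating by a member of $F$. The \emph{seeds} are the first $g$ columns that are neither candidates nor rated by user 1.
\item ({\bf Find a collision}) Compare each seed with each candidate. Recommend the first seed that has exactly $m$ declared twins among the candidates, all with vote 1.
\end{enumerate}}}
\medskip

No rating is read twice. If a step cannot be carried out, or the budget runs out, the output is arbitrary. For $u=1$ the algorithm does not look for similar users at all.

\section{Main Results}
\label{sec:main}

Throughout, $\alpha\in(0,1/2)$, $\beta\in(0,1)$, $p\in(0,1/2)$ and $c,\theta>0$ are constants, and
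$$q=c/n^\alpha,\qquad k=n^{\beta+o(1)},\qquad Q=n^{\theta+o(1)}.$$
Put $\rho:=1-\beta$, so that $r=n^{\rho+o(1)}$. Define
$$\theta_0:=0,\qquad \theta_m:=\alpha+\frac{m}{m+1}\rho\quad(m\ge1),\qquad \gamma:=\max\{\alpha-\beta,0\},\qquad \theta^*:=\rho+\gamma.$$

\begin{theorem}[{\bf Fewer reads than clusters}]
\label{thm:1}
If $\theta<\rho$ and $\theta_m<\theta<\theta_{m+1}$ for an integer $m\ge0$, then
$$\lim_{n\to\infty}P_e^*(Q)=\pi_m.$$
\end{theorem}

\begin{theorem}[{\bf More reads than clusters}]
\label{thm:2}
\hfill
\begin{itemize}
\item ({\bf Large budget}) If $\beta\ge\alpha/2$ and $\theta>\theta^*$, then $P_e^*(Q)\to0$.
\item ({\bf Intermediate budget}) If $\rho<\theta<\min\{\theta^*,1\}$ and $\Delta:=\theta^*-\theta$, then
$$\pi_{\lfloor1/\Delta\rfloor}\le\liminf_{n\to\infty}P_e^*(Q)\le\limsup_{n\to\infty}P_e^*(Q)\le\pi_{\lceil\gamma/\Delta\rceil-1}.$$
\end{itemize}
\end{theorem}

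The last lower bound has the form of the one in \cite{BD1}. Here the deficit $\Delta$ is in the budget instead of the cluster size, and the bound holds for every algorithm.

Since $\theta_m\to\alpha+\rho$, only finitely many steps lie below $\rho$. In the intermediate case $\Delta<\gamma$, so the upper bound is at most $\pi_1=p$. By monotonicity in $Q$, the theorems therefore identify two thresholds.

\begin{corollary}
\label{cor:1}
If $\theta<\min\{\rho,\alpha+\rho/2\}$, then $P_e^*(Q)\to1/2$. If $\theta>\min\{\rho,\alpha+\rho/2\}$, then $\limsup P_e^*(Q)\le p$. For $\beta\ge\alpha/2$, we have $\liminf P_e^*(Q)>0$ if $\theta<\theta^*$, and $P_e^*(Q)\to0$ if $\theta>\theta^*$.
\end{corollary}

For example, take $\alpha=1/5$ and $\beta=1/4$. The local algorithm reads about $n^{1.6}$ ratings, while the optimal trade-off is as follows.
\begin{center}
\begin{tabular}{c|cccc}
$\theta$ & $(0,\,0.575)$ & $(0.575,\,0.7)$ & $(0.7,\,0.75)$ & $(0.75,\,\infty)$\\ \hline
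$\lim P_e^*(Q)$ & $1/2$ & $p$ & $\pi_2$ & $0$
\end{tabular}
\end{center}

We can also treat algorithms that have to discover the pattern.

\begin{corollary}
\label{cor:2}
Suppose in addition that $\alpha<\rho$. Then both theorems remain true for the least BER among algorithms that are not given $G$ and may look up $Q/q$ entries of $\mathbf Y$, erased or not.
\end{corollary}

We do not determine the limit at the boundary exponents. The two bounds for intermediate budgets, a case that occurs only for $\beta<\alpha$, do not coincide. Our upper bounds count accesses to the data and not arithmetic operations.

\section{Proof of Theorem \ref{thm:1}}
\label{sec:p1}

\noindent{\bf Notation:} Logarithms are to base 2, and $n$ is always large. We write w.h.p.\ for ``with probability tending to 1''. We use the Chernoff bounds \cite[Ch.~4]{MU}: a binomial variable $Z$ with mean $\mu$ satisfies $\Pr[Z\le\mu/2]\le e^{-\mu/8}$, $\Pr[Z\ge2\mu]\le e^{-\mu/3}$, and
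\begin{equation}
\label{eq:chernoff}
\Pr[Z\ge x]\le2^{-x}\quad\text{for }x\ge6\mu.
\end{equation}
We also use Hoeffding's inequality \cite{Hoeffding}: a sum of $\ell$ indicators, either independent or sampled without replacement, deviates from its mean by $x\ell$ or more with probability at most $2e^{-2x^2\ell}$.

\medskip
\noindent{\bf Tools for the lower bounds:} The first lemma limits what an algorithm can gain by searching $G$ for dense parts.

\begin{lemma}[{\bf Few columns meet a set of rows often}]
\label{lem:pattern}
W.h.p., for every nonempty set $I$ of rows and every integer $w\ge1$, at most
$$6n(|I|q)^w+4|I|\log n$$
columns have $w$ or more ratings in $I$. The same holds with rows and columns exchanged.
\end{lemma}

By averaging, we may take the algorithm to be deterministic. We may also assume that it never repeats a read, and that it recommends an unrated column if there is one. Unless stated otherwise, in the lower bounds we condition on a pattern that satisfies Lemma \ref{lem:pattern} and has an erasure in row 1. The estimates are uniform over such patterns.

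In each of the steps $1,\dots,Q$ the algorithm reads one rating or is idle. In step $Q+1$ it announces $j_0$. Let $T_t$ be the transcript of the first $t$ steps. A row or column becomes \emph{touched} when a rating in it is first read. In addition, row 1 is touched at time 0, and $j_0$ is touched at time $Q+1$ if not before.

\begin{lemma}[{\bf Few ratings leave doubt}]
\label{lem:evidence}
Let $N$ be the number of ratings read in the block $A\times B_{\tau(j_0)}$. Then $P_e\ge\pi_m\Pr[N\le m]$ for every $m\ge0$.
\end{lemma}

We will also use the following \emph{sequential exposure}. First reveal $\xi$ and the BSC flips. Then reveal the label of each row or column when it is touched, the row first in case of a tie. The revealed data determine all values read so far, and hence which row or column is touched next. So if $Q\le n/2$, then for every label $b$,
\begin{equation}
\label{eq:fresh}
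\Pr[\text{the next label revealed is }b\mid\text{revealed data}]\le\frac{k}{n-Q}\le\frac2r.
\end{equation}

\medskip
\noindent{\bf The lower bound:} Let $\theta<\min\{\rho,\theta_{m+1}\}$. By Lemma \ref{lem:evidence}, it suffices to show that $N\le m$ w.h.p. Choose $\eta\in(0,\alpha)$ with $\theta+\eta<\theta_{m+1}$. Choose positive integers $L,M$ with $L\eta>1$ and $(M+1)(\rho-\theta)>\rho$, and put
$$D:=\lceil n^{\alpha-\eta}\rceil,\qquad K:=2^{ML+1}.$$

Let $E_0$ be the event that row 1 is the only friend ever touched, and that no row or column cluster has more than $M$ touched members. By \eqref{eq:fresh},
\begin{equation}
\label{eq:E0}
\Pr[E_0^c]\le\frac{2Q}{r}+2r\left(\frac{2(Q+1)}{r}\right)^{M+1}=o(1).
\end{equation}

For a column $v$, let $R_t(v)\subseteq[r]$ be the set of labels of the rows in which $v$ has been read by time $t$. The \emph{overlap} of distinct columns $v,v'$ is
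$$O_t(v,v'):=|R_t(v)\cap R_t(v')|.$$
We count row clusters because the algorithm may discover that two rows are alike and use them interchangeably. The overlap is a function of $(T_t,\sigma)$. It is nondecreasing in $t$ and grows by at most 1 per step. At time $t$, we call $v$
\begin{itemize}
\item \emph{light}, if at most $D$ of its ratings have been read;
\item \emph{hidden}, if it has at most $M$ touched twins and $O_t(v,v')\le L$ for each of them.
\end{itemize}
Let $\mathcal H_t(v)$ consist of $T_t$, $\sigma$, and the labels of all columns other than $v$ that are touched by time $t$.

\begin{lemma}[{\bf A hidden column has no likely label}]
\label{lem:spread}
For all $t$, $v$ and $b$,
$$\Pr[\tau(v)=b\text{ and }v\text{ is hidden at time }t\mid\mathcal H_t(v)]\le K/r.$$
\end{lemma}

\begin{lemma}[{\bf Light columns stay hidden}]
\label{lem:light}
W.h.p., every column is hidden at every time at which it is light.
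\end{lemma}

We \emph{mark} a column at the time of its $D$th read. We also mark $j_0$ at time $Q+1$ if it is not yet marked. The next lemma says that the marked columns obey the birthday bound, although they are chosen adaptively.

\begin{lemma}[{\bf No large collision}]
\label{lem:marked}
W.h.p., no cluster contains $m+2$ marked columns.
\end{lemma}

The transcript $T_{Q+1}$ determines $j_0$ and the other touched columns, of which there are at most $Q$. For each such column $v$, the label $\tau(j_0)$ is part of $\mathcal H_{Q+1}(v)$. Lemma \ref{lem:spread} therefore gives
$$\Pr[\text{some touched twin of }j_0\text{ is hidden at time }Q+1]\le KQ/r=o(1).$$
By Lemma \ref{lem:light}, w.h.p.\ no touched twin of $j_0$ is light at the end, so all of them are marked. Since $j_0$ is marked too, Lemma \ref{lem:marked} shows that w.h.p.\ it has at most $m$ touched twins. On $E_0$, every rating read in $A\times B_{\tau(j_0)}$ lies in row 1. As $\mathbf Y(1,j_0)=*$, it also lies in a touched twin of $j_0$. Hence $N\le m$ w.h.p., and $\liminf P_e^*(Q)\ge\pi_m$.

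\medskip
\noindent{\bf The upper bound:} For $m=0$, recommend the first unrated column. For $m\ge1$ we use the following lemma, in which the algorithm runs without a cap on its reads.

\begin{lemma}[{\bf Performance of the collision algorithm}]
\label{lem:algo}
Fix $m\ge1$. Suppose that $g,s\to\infty$, $g+s=o(r)$ and $g(s/r)^m\to\infty$. Suppose also that w.h.p.\ at least $s$ columns have a rating in $A\cap[u]$. Then the BER of \texttt{collision\_algo}$(u,s,g,m)$ tends to $\pi_m$, and w.h.p.\ the number of reads is at most
$$n^{o(1)}\big(u+\min\{gs,\,(g+s)/q\}\big).$$
\end{lemma}

Since $\theta_m<\theta<\rho$, we can choose $x$ with $m\rho/(m+1)<x<\theta-\alpha$. Take $u=1$ and $g=s=\lceil n^x\rceil$. We have $x<\rho-\alpha<1-\alpha$, so $g+s=o(r)$ and w.h.p.\ user 1 has rated at least $s$ columns. Also $g(s/r)^m=n^{(m+1)x-m\rho+o(1)}\to\infty$. W.h.p.\ the algorithm reads at most $n^{x+\alpha+o(1)}=o(Q)$ ratings, so enforcing the budget changes its BER by $o(1)$. This proves Theorem \ref{thm:1}.

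\section{Proofs of Theorem \ref{thm:2} and Corollary \ref{cor:2}}
\label{sec:p2}

Put $\phi:=\theta-\rho>0$ and $\Delta:=\max\{\gamma-\phi,0\}$. For intermediate budgets this agrees with the definition in the theorem.

\medskip
\noindent{\bf The lower bound:} Let $\rho<\theta<\min\{\theta^*,1\}$. Then $\gamma=\alpha-\beta=\phi+\Delta$ and $Q=o(n)$. We show that w.h.p.\ at most $\lfloor1/\Delta\rfloor$ ratings are read in each block $A\times B_b$. Lemma \ref{lem:evidence} then gives the bound.

We use the sequential exposure. By \eqref{eq:fresh}, the number of touched members of a cluster is dominated by a binomial variable with mean $2(Q+1)/r$. By \eqref{eq:chernoff} and a union bound, w.h.p.
\begin{itemize}
\item[(i)] every cluster has at most $f:=12(Q+1)/r=n^{\phi+o(1)}$ touched members.
\end{itemize}
Let $w_0:=\lfloor1/\gamma\rfloor$. As in \cite[Lemma 5]{BD1}, w.h.p.\ over the pattern and the labels,
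\begin{itemize}
\item[(ii)] every column has at most $w_0$ ratings in $A$, and every friend has at most $w_0$ ratings in each $B_b$.
\end{itemize}
Indeed, (ii) concerns $2n$ sets of $k$ positions, so it fails with probability at most $2n(kq)^{w_0+1}=o(1)$.

Fix $b$. When a column is touched, its \emph{weight} is the number of its ratings in friends touched earlier. When a row is touched, its weight is the number of its ratings in columns of $B_b$ touched earlier. In both cases the weight is known before the new label is revealed. A touch of positive weight is a \emph{hit} if the new column is in $B_b$, or the new row is in $A$. Each rating read in $A\times B_b$ is counted in the weight of its row or its column, whichever is touched later. So the number of such ratings is at most the total weight of the hits.

Put $U_w:=12n(fq)^w+8f\log n$. Call a hit of weight $w$ \emph{regular} if $w\le w_0$ and it is among the first $U_w$ touches of weight $w$. By (i), (ii) and Lemma \ref{lem:pattern}, w.h.p.\ all hits are regular, for all $b$ simultaneously. For $1\le w\le w_0$,
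\begin{equation}
\label{eq:Uw}
\frac{2U_w}{r}\le n^{o(1)}\left(n^{\beta-w(\alpha-\phi)}+n^{-(\rho-\phi)}\right)\le n^{-\rho w\Delta+o(1)}.
\end{equation}
For the first term we used $\alpha-\phi=\beta+\Delta$, which makes its exponent at most $-w\Delta$. For the second we used $\gamma<\rho$ and $w\le1/\gamma$, which give
$$\rho-\phi\ge\rho(1-\phi/\gamma)=\rho\Delta/\gamma\ge\rho w\Delta.$$

Given the data revealed up to any point, the expected number of later regular hits of weight $w$ is at most $2U_w/r$, by \eqref{eq:fresh}. Condition successively at the regular hits. The probability that the first $l$ of them exist and have weights $w_1,\dots,w_l$ is then at most $\prod_i(2U_{w_i}/r)$.

Let $m':=\lfloor1/\Delta\rfloor+1$. If the regular hits have total weight at least $m'$, then so do the first $l$ of them for some $l\le m'$. There are boundedly many such weight sequences. By \eqref{eq:Uw}, the probability that this happens for some $b$ is at most
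$$r\,n^{-\rho m'\Delta+o(1)}=n^{\rho(1-m'\Delta)+o(1)}=o(1).$$
This proves the lower bound.

\medskip
\noindent{\bf The upper bounds:} We claim that $\limsup P_e^*(Q)\le\pi_m$ whenever $m\ge1$ and
\begin{equation}
\label{eq:cond}
\rho<\theta\le1,\qquad m\Delta<\phi+\Delta<\rho.
\end{equation}
For a small constant $\eta>0$, take
$$u=\lceil n^{\theta-\eta}\rceil,\qquad s=\lceil n^{\rho-\Delta-2\eta}\rceil,\qquad g=\lceil n^{\phi+\Delta}\rceil.$$
Then $g,s\to\infty$, $g+s=o(r)$, and $g(s/r)^m=n^{\phi+\Delta-m(\Delta+2\eta)+o(1)}\to\infty$.

The number of friends among rows $2,\dots,u$ is hypergeometric. Its mean is $n^{\phi-\eta+o(1)}\to\infty$ and its variance is at most its mean. So w.h.p.\ $|A\cap[u]|=n^{\phi-\eta+o(1)}$. Given $\sigma$, each column independently has a rating in $A\cap[u]$ with probability at least $\frac12\min\{1,q|A\cap[u]|\}$. Since $1+\phi-\alpha\ge\rho-\Delta$, w.h.p.\ there are at least $n^{\rho-\Delta-\eta+o(1)}>s$ such columns. Thus Lemma \ref{lem:algo} applies. W.h.p.\ the number of reads is at most $n^{o(1)}(u+gs)=o(Q)$, and the claim follows.

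For an intermediate budget, $\phi+\Delta=\gamma<\rho$, so \eqref{eq:cond} holds with $m=\lceil\gamma/\Delta\rceil-1$. For a large budget we may decrease $\theta$. If $\gamma=0$, decrease it until $0<\phi<\min\{\beta,\rho\}$. If $\gamma>0$, decrease it to $\theta^*=1+\alpha-2\beta\le1$. In both cases $\Delta=0$, and \eqref{eq:cond} holds for every $m$. Since $\pi_m\to0$, Theorem \ref{thm:2} follows.

\medskip
\noindent{\bf Proof of Corollary \ref{cor:2}:} Without $G$, each new lookup finds a rating with probability $q$, independently of the past. So w.h.p.\ $Q/q$ lookups find at most $2Q$ ratings, and an algorithm that knows $G$ can simulate them with budget $2Q$. The lower bounds follow.

For the upper bounds we run the same algorithms, on the event that all comparisons are correct (see Section \ref{sec:algoproof}). To find the candidates, scan the rows of $F$ column by column, leaving a column at its first rating. To find the seeds, scan row 1. W.h.p.\ this takes $O(s/q+g)=o(Q/q)$ lookups.

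With the parameters of Theorem \ref{thm:1}, look up every seed and candidate on the whole panel. This costs $(g+s)z=n^{x+2\alpha+o(1)}=o(Q/q)$.

With the parameters of Theorem \ref{thm:2}, look up only row 1 and the seeds on their whole panels. This costs $(g+1)z=n^{\phi+\Delta+2\alpha+o(1)}$, which is $o(Q/q)$ if $\Delta+\alpha<\rho$. For $\Delta=0$ this is our assumption, and otherwise $\Delta+\alpha<2\alpha-\beta<\rho$. In each comparison, we then look up the other row or column only where the first has a panel rating. W.h.p.\ this costs at most $2zq(u+gs)=o(Q/q)$ in total. \hfill$\square$

\section{Proofs of Lemmas}
\label{sec:lemmas}

\subsection{Proof of Lemma \ref{lem:pattern}}

For fixed $I$ and $w$, the count is binomial with mean at most $n(|I|q)^w$. By \eqref{eq:chernoff}, it exceeds the stated bound with probability at most $n^{-4|I|}$. Only $w\le n$ matters, and there are at most $n^i$ sets of size $i$. The total failure probability, for rows and columns together, is at most $2\sum_{i\ge1}n^{1-3i}=o(1)$.

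\subsection{Proof of Lemma \ref{lem:evidence}}

Condition on $\sigma$, $\tau$ and $T_{Q+1}$, which determine $j_0$ and $N$. Each position read is a function of the earlier values. So the likelihood of the transcript given $\xi$ is the product of the BSC likelihoods of the values read, and it factors over the blocks. Suppose $a$ ones and $a'$ zeros were read in the block of $(1,j_0)$. The posterior probability that $\mathbf X(1,j_0)=0$ is then
$$\left(1+\Big(\frac{1-p}{p}\Big)^{a-a'}\right)^{-1}\ge\pi_{a+a'}=\pi_N.$$
Taking expectations proves the lemma, since $\pi_m$ decreases in $m$.

\subsection{Proof of Lemma \ref{lem:spread}}

For a binary string $y$, let $W_x(y)$ be the probability that the BSC outputs $y$ when all its inputs equal $x$. Put $\psi(y):=(W_0(y)+W_1(y))/2$, which is 1 for the empty string. A concatenation of two strings satisfies
\begin{equation}
\label{eq:merge}
\psi(yy')=\tfrac12\big(W_0(y)W_0(y')+W_1(y)W_1(y')\big)\le2\psi(y)\psi(y').
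\end{equation}
Given $\sigma$ and $\tau$, a transcript has probability $\prod_{a,b}\psi(y_{ab})$, where $y_{ab}$ lists the values read in the block with labels $(a,b)$. This involves $\tau$ only through the touched columns.

Fix a value of $\mathcal H_t(v)$ of positive probability. Let $n_b$ be the number of touched columns other than $v$ with label $b$. Let $\Lambda_b$ be the above product when $\tau(v)=b$. By Bayes' rule, the posterior probability of $\tau(v)=b$ is proportional to $(k-n_b)\Lambda_b$.

At least $r-Q-1\ge r/2$ labels have $n_b=0$, and all of them give the same value $\Lambda_b=\Lambda$. Moving $v$ from such a label to an arbitrary label $b$ merges two nonempty strings once for each row cluster in which both $v$ and another column of label $b$ have been read. If $\tau(v)=b$ makes $v$ hidden, there are at most $ML$ such row clusters. Then $\Lambda_b\le2^{ML}\Lambda$ by \eqref{eq:merge}, and the posterior probability of $b$ is at most
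$$\frac{k\,2^{ML}\Lambda}{(r/2)\,k\Lambda}=\frac Kr.$$
If $\tau(v)=b$ does not make $v$ hidden, the probability in the lemma is zero.

\subsection{Proof of Lemma \ref{lem:light}}

Call a triple $(t,v,v')$ with $v\ne v'$ a \emph{test} if
\begin{itemize}
\item $v$ is light at time $t$,
\item $O_{t-1}(v,v')=L-1$ and $O_t(v,v')=L$, and
\item no row cluster has more than $M$ touched members at time $t$.
\end{itemize}
Whether a triple is a test depends only on $(T_t,\sigma)$. Each ordered pair $(v,v')$ occurs in at most one test.

We first count the tests. Fix a column $v$ that is the first column of some test, and let $t$ be the time of its last such test. Let $d_v\ge1$ be the total number of reads in $v$. Let $I$ be the set of rows touched by time $t$ whose labels lie in $R_t(v)$. Then $1\le|I|\le M\min\{D,d_v\}$. Every column $v'$ tested with $v$ has at least $L$ ratings in $I$. By Lemma \ref{lem:pattern}, the number of these columns is at most
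$$6n(MDq)^L+4Md_v\log n\le5Md_v\log n,$$
because $n(MDq)^L=O(n^{1-L\eta})=o(1)$. Summing over $v$, there are always at most $5MQ\log n$ tests.

Say that a test \emph{succeeds} if $\tau(v)=\tau(v')$ and $v$ is hidden at time $t$. In a test, $v'$ is touched by time $t$, so its label is part of $\mathcal H_t(v)$. By Lemma \ref{lem:spread}, the expected number of successful tests is at most
$$\frac Kr\sum_{t,v,v'}\Pr[(t,v,v')\text{ is a test}]\le\frac{5KMQ\log n}{r}=o(1).$$

By this and \eqref{eq:E0}, w.h.p.\ $E_0$ holds and no test succeeds. On this event, suppose that a light column ever has overlap at least $L$ with a twin. Let $t$ be the first such time, with light column $v$ and twin $v'$. Since $v$ was also light at time $t-1$, its overlaps with all its twins were then at most $L-1$. At time $t$ they are at most $L$. Together with $E_0$, this shows that $(t,v,v')$ is a test and that $v$ is hidden at time $t$. So the test succeeds, a contradiction. Thus light columns always have overlap less than $L$ with their twins, and by $E_0$ they are hidden.

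\subsection{Proof of Lemma \ref{lem:marked}}

At most one column is marked per step, and at most $h:=\lfloor Q/D\rfloor+1$ are marked in all. Let $v_i$ be the $i$th marked column, and let $t_i$ be the time of its marking. At that time it is touched and light.

Fix a label $b$. For $S\subseteq[h]$, let $E(S)$ be the event that for every $i\in S$ the column $v_i$ exists, has label $b$, and is hidden at time $t_i$. We prove by induction that
\begin{equation}
\label{eq:ES}
\Pr[E(S)]\le(K/r)^{|S|}.
\end{equation}
This is trivial for empty $S$. Otherwise let $i:=\max S$ and $S':=S\setminus\{i\}$. Fix $t$ and $v$, and let $V:=\{t_i=t,\ v_i=v\}$, an event determined by $T_t$.

On $V$, the indicator of $E(S')$ is a function of $\mathcal H_t(v)$ and $\tau(v)$. Let $E'$ be the event that $V$ holds and that this function equals 1 when $b$ is substituted for $\tau(v)$. Then $E'$ is determined by $\mathcal H_t(v)$, and
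$$E(S)\cap V=E'\cap\{\tau(v)=b\text{ and }v\text{ is hidden at time }t\}.$$
Moreover $E'\subseteq E(S')\cap V$. Indeed, giving $v$ a label other than $b$ only removes a twin from the columns indexed by $S'$, and a hidden column stays hidden when it loses a twin. Lemma \ref{lem:spread} now gives
$$\Pr[E(S)\cap V]\le\frac Kr\Pr[E']\le\frac Kr\Pr[E(S')\cap V].$$
The events $V$ are disjoint for different $(t,v)$, and summing over them proves \eqref{eq:ES}.

By Lemma \ref{lem:light}, w.h.p.\ every marked column is hidden when it is marked. So the probability that some cluster contains $m+2$ marked columns is at most $r(hK/r)^{m+2}+o(1)$. This tends to zero, because $h\le1+n^{\theta-\alpha+\eta+o(1)}$ and $\theta-\alpha+\eta<\rho(m+1)/(m+2)$.

\subsection{Proof of Lemma \ref{lem:algo}}
\label{sec:algoproof}

1) We first show that w.h.p.\ every possible comparison is correct. By symmetry it suffices to treat columns. By the Chernoff bounds, w.h.p.\ any two columns are both rated in at least $\ell$ panel rows, and every column has at most $2zq$ panel ratings. By Hoeffding's inequality, w.h.p.\ any two columns of $\xi$ differ in at least $0.45r$ places.

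Condition on such $G$ and $\xi$, and on $\tau$. For a given pair of columns, the $\ell$ rows used are now fixed, and their labels are sampled without replacement. If the columns are not twins, their true entries differ in at least $0.4\ell$ of these rows, except with probability $e^{-\Omega(\ell)}$.

Two ratings disagree with probability $(1-\delta)/2$ if their true values agree, and $(1+\delta)/2$ otherwise. So the expected number of disagreements is $(1/2-\delta/2)\ell$ for twins, and at least $(1/2-\delta/10)\ell$ for a pair differing in at least $0.4\ell$ of the rows. By Hoeffding's inequality for the flips, a comparison errs with probability $e^{-\Omega(\ell)}=o(n^{-2})$. A union bound covers all pairs.

2) Step 1 of the algorithm reads at most $2\ell u$ ratings, and Step 2 reads at most $s$. Step 3 reads at most $2\ell gs$. It reads only panel ratings of seeds and candidates, so w.h.p.\ it also reads at most $2zq(g+s)$. Since $zq=n^{o(1)}/q$, the stated cost follows.

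3) By part 1), the algorithm agrees w.h.p.\ with an ideal version in which all comparisons are answered correctly. We analyze that version. Its seeds and candidates exist w.h.p. They are determined by $(G,\sigma)$, and so are independent of $\tau$. Condition on $(G,\sigma)$ such that they exist.

Let $Z$ be the number of clusters that contain exactly one seed and exactly $m$ candidates. Since $k\to\infty$, any $m+1$ given columns lie in a given cluster with probability $(1+o(1))r^{-m-1}$. Conditionally on this, some other seed or candidate lies there with probability at most $(g+s)/r=o(1)$. So a cluster is counted in $Z$ with probability
$$(1+o(1))\frac{g\,s^m}{m!\,r^{m+1}}.$$
Given that one cluster is counted, a second is a uniform $k$-subset of the other $n-k$ columns, which include $g-1$ seeds and $s-m$ candidates. The same estimate therefore holds for the second cluster. Thus $\mathbb EZ\to\infty$ and $\mathbb EZ^2=(1+o(1))(\mathbb EZ)^2$, so $Z\to\infty$ in probability.

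Now condition on $\tau$ as well. The pairs consisting of the bit $\xi(\sigma(1),b)$ and the votes in $B_b$ are independent over $b$. In a cluster with $m$ candidates, all votes equal 1 with probability $(p^m+(1-p)^m)/2\ge2^{-m}$. So Step 3 finds no seed with probability at most $(1-2^{-m})^Z$, whose mean tends to zero. The chosen seed is a function of the votes. Given all the votes, the bit of its block has been observed exactly $m$ times through the BSC, always as 1. Its posterior probability of being 0 is therefore $\pi_m$, and the lemma follows.

\section{Conclusion}
\label{sec:con}

For $0<\alpha<1/2$ and polynomial cluster sizes, we have found the exponent of the number of reads needed to beat a random guess, and the exponent needed for vanishing BER whenever that is possible. Below $r$ reads the optimal BER is an explicit staircase, attained by comparing items only. The exact BER for intermediate budgets remains open. Our lower bound proofs apply to every $\alpha\in(0,1)$, but the algorithm needs $\alpha<1/2$. It would be interesting to know whether the cost of a recommendation jumps at $\alpha=1/2$.

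\end{document}
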